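# What the Bias Knob Is Worth: A Sharp Bias–Budget Law for Subsampled Accept/Reject Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much data can a posterior sampler avoid reading if it is allowed to be biased? We study samplers that see $N$ datapoints through one-bit tests on uniformly drawn mini-batches. We count draws rather than computation, and we average over slight random thinnings of a given dataset. Suppose control variates leave log-likelihood residuals with small total posterior variance $D$ and no outliers. Then asymptotically $(1-u)^2ND$ draws per sample suffice to reduce the bias of the resulting surrogate to a fraction $u$ of its value. This many draws are also necessary, with the same constant, when the surrogate is fixed or the residual spectrum is flat at the scale of the precomputed summary. In those cases we obtain the optimal risk for independent runs, and an intermediate bias gains at most a factor of two over the better extreme. Coarser lower bounds hold for other spectra and for arbitrary uses of the mini-batches. They show that for a one-unit neural network with $O(\log N)$ inputs fitted to noise, accurate uniform subsampling needs $N^{1-o(1)}$ bits of summary or $N^{1-o(1)}$ draws per sample.

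## 1 Introduction

A Metropolis-Hastings (MH) step reads the whole dataset and produces one bit. Korattikara, Chen and Welling (2014) proposed to obtain that bit from a sequential test on a subsample. They also made a broader case for samplers with a "bias knob", turned so that squared bias plus variance is as small as the budget allows. They left open how the knob should follow the budget. To settle this one needs the smallest bias that any test, combined with any proposal, can achieve at a given cost.

Much has since been learned about particular algorithms. There are tests with better guarantees (Bardenet et al., 2014; Seita et al., 2017) and exact tests (Zhang and De Sa, 2019; Zhang et al., 2020). Control variates make subsampling cheap for nearly Gaussian posteriors (Quiroz et al., 2019; Cornish et al., 2019; Prado et al., 2024), and Bardenet et al. (2017) asked for methods that work beyond that regime.

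Less is known about limits. Zhang et al. (2020) bound the worst-case batch size of exact stateless tests, and Campbell (2024) bounds the size of coresets. The closest work is that of Johndrow et al. (2020). They show under broad conditions that a subsampling chain is slow, is inaccurate, or uses control variates that are nearly sufficient statistics. Pillai et al. (2024) ask how far precomputation can change such conclusions. To our knowledge, the trade-off between bias and cost has not been determined.

We determine it in the third case of Johndrow et al., where good control variates are available. Let $\epsilon_0$ be the bias of the surrogate posterior that they define, and $D$ the total posterior variance of their residuals. Under the conditions of Theorems 1 and 2(b), the least number of draws per sample that achieves bias $\epsilon$ is

$$m=ND\,\big(1-\epsilon/\epsilon_0+o(1)\big)^2,\tag{1}$$

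for any fixed ratio $\epsilon/\epsilon_0\in(0,1]$. The optimal sampler generates the binary digits of its output one at a time, each by a sequential test.

Section 2 defines the samplers and Section 3 states the assumptions. Section 4 gives the optimal sampler. Section 5 gives the lower bounds and the optimal setting of the knob. Section 6 treats two models with non-Gaussian posteriors, and Section 7 concludes. Proofs are in the appendices.

## 2 Samplers Built from Tests

Fix reference data $x_1,\dots,x_N$ and a finite parameter space $\Theta$. A continuous model is handled by restricting to the bulk of its posterior and rounding, as in Section 6. Let $\pi$ be the reference posterior, and let $l_i(\theta)$ equal $\log p(x_i;\theta)$ up to an additive constant. Write $L=\log N$. Throughout, $c$ and $C$ are positive absolute constants and limits are taken as $N\to\infty$.

A sampler designed for one dataset could have the answer built in, so we ask it to serve nearby datasets. Delete each point independently with probability $\gamma$, and let $\zeta_i=1$ if point $i$ is deleted. The remaining dataset $\mathcal X$ has posterior

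$$\pi_{\mathcal X}\propto\pi\exp\Big(-\sum_i\zeta_il_i\Big).$$

The sampler knows the model, the reference data and $|\mathcal X|$. It also receives a *summary* of $S$ bits, which may be any function of $\mathcal X$. Computation is free.

A *test* draws points from $\mathcal X$ uniformly without replacement, stops by any rule, and returns one bit. Everything else it saw is forgotten. Since $|\mathcal X|$ is known, it can also simulate draws with replacement. We consider two classes of algorithm.

- A *test-based sampler* runs any adaptive sequence of tests and then outputs a point of $\Theta$. An example is the chain of Korattikara et al. with a random walk proposal, run until it has mixed.
- A *subsampling sampler* may keep its draws and use them in any way, for instance to compute stochastic gradients.

The *budget* $m$ is the expected total number of draws. If $q_{\mathcal X}$ is the law of the output, the *bias* $\epsilon$ is defined by

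$$\epsilon^2=\mathbb E\sum_\theta\frac{(q_{\mathcal X}(\theta)-\pi_{\mathcal X}(\theta))^2}{\pi_{\mathcal X}(\theta)}.$$

Both expectations include the thinning. The sum is the largest squared bias among test functions of unit posterior variance.

## 3 Control Variates and the Bias–Budget Tradeoff

Let $\bar l=N^{-1}\sum_il_i$. Choose $j\ge0$ functions on $\Theta$, the *control variates*, and write

$$l_i=\bar l+f_i+r_i,\qquad \mathbb E_\pi r_i=0,\qquad\sum_ir_i=0,$$

where each $f_i$ is a constant plus a linear combination of the control variates. Any residuals can be centred in this way.

The *surrogate* is

$$\bar\pi\propto\pi\exp\Big(-\sum_i\zeta_i(\bar l+f_i)\Big).$$

Under Assumption 1 below, $|\mathcal X|$ and $O(jL)$ further bits specify its logarithm to within $N^{-20}$. The problem of correcting a *fixed* surrogate is the case $j=0$: take that surrogate as the prior and its residuals as the log-likelihoods.

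Let $W=\mathbb E_\pi[rr^{\top}]$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and put

$$D=\operatorname{tr}W,\qquad D_k=\sum_{i>k}\lambda_i,\qquad\epsilon_0=\sqrt{\gamma D}.$$

The quantity $D$ is the WAIC penalty (Watanabe, 2010) of the residuals.

**Assumption 1.** For some $K=K_N\ge L$ we have $\log|\Theta|\le K$ and $0<D\le K$. For all $i$ and $\theta$,

$$|l_i(\theta)|\le\sqrt{K/N},\qquad\Big|\sum_il_i(\theta)\Big|\le K,$$

$$\sum_ir_i(\theta)^2\le KD,\qquad W_{ii}\le KD/N,\qquad|r_i(\theta)|\le\rho:=D/K^4.$$

**Assumption 2.** $K^3D\le\gamma\le K^{-4}$.

One should think of $K$ as polynomial in the dimension and in $L$. Assumption 1 excludes outliers, and its last inequality is a Lindeberg condition for mini-batches of size $ND$. Assumption 2 can be met when $D\le K^{-7}$, which is the regime in which subsampling saves a large factor. We assume nothing about smoothness, log-concavity or mixing. Under both assumptions the surrogate has bias $(1+o(1))\epsilon_0$.

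## 4 A Sequential Test for Each Binary Digit

Order $\Theta$ arbitrarily and let $\theta(U)$, $U\in[0,1]$, be the quantile function of $\bar\pi$. For a dyadic interval $I$, take the average of $r_i(\theta(U))$ over its right half, subtract the average over its left half, and divide by two. Call the result $h_i(I)$, and put

$$v(I)=\sum_{i=1}^Nh_i(I)^2+D/K^2.$$

Under the surrogate, the digits of $U$ are fair signs. Under the posterior, the digit that splits $I$ has mean approximately $\sum_{i\in\mathcal X}h_i(I)$. A test in the style of Wald (1947) produces such a sign without estimating that sum accurately.

**Algorithm 1** (knob $u\in[0,1]$). Start with $I=[0,1]$ and repeat the following $b=\lceil40K\rceil$ times.

1. Set $a=(1-u)v(I)$ and $Y=0$.
2. While $|Y|<a$, draw $i$ from $\mathcal X$ with replacement and add $h_i(I)\pm\sqrt{D/(NK^2)}$ to $Y$, with a fair random sign.
3. With probability $\frac12\big(1+\frac{Y}{a+2\rho}\big)$ replace $I$ by its right half. Otherwise replace it by its left half.

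Finally output $\theta(U)$ for $U$ uniform in $I$.

**Theorem 1.** *Under Assumptions 1 and 2, for each fixed $u\in[0,1]$, Algorithm 1 is a test-based sampler with an $O(jL)$-bit summary and*

$$\epsilon\le(u+o(1))\,\epsilon_0,\qquad m\le(1+o(1))(1-u)^2ND.$$

*With the same summary, a test-based MH chain achieves $\epsilon\le N^{-5}$ with $m=O(NDL)$.*

The last sentence uses the known Poisson test of Zhang and De Sa (2019) and Zhang et al. (2020).

## 5 Error Analysis and Optimal Design

### 5.1 No other tests do better

Call an integer $k$ *admissible* if

$$C\big(S+(j+1)L\big)\le k\le\gamma N/K^2\qquad\text{and}\qquad D_k\ge D/K,$$

for a sufficiently large constant $C$. In this section the control variates serve only the analysis. The sampler's own summary is arbitrary.

**Theorem 2.** *Under Assumptions 1 and 2, consider any test-based sampler with an $S$-bit summary.*

*(a) If $k$ is admissible and $N$ is large, then $\epsilon/\sqrt\gamma+\sqrt{m/N}\ge c\sqrt{D_k}$.*

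*(b) Suppose that either $j=S=0$, or some admissible $k$ satisfies $S+(j+1)L=o(k)$ and $D_k=(1-o(1))D$. Then*

$$\frac{\epsilon}{\epsilon_0}+\sqrt{\frac m{ND}}\ \ge\ 1-o(1).$$

Theorems 1 and 2(b) together give (1). The proof removes a few more datapoints at random. One bit can respond to this only in proportion to the square root of the number of draws behind it. The posterior responds in proportion to $\sqrt D$, and a short summary cannot make up the difference.

### 5.2 The optimal setting of the knob

A total budget of $B$ draws pays for $B/m$ independent runs. Following Korattikara et al., we score a sampler by squared bias plus variance. For a test function of unit variance we take this *risk* to be $\epsilon^2+m/B$. The two ends of the knob give the benchmarks $R_0=\epsilon_0^2$, the squared bias at $u=1$, and $R_1=ND/B$, the variance at $u=0$.

**Corollary 3.** *Under the conditions of Theorem 2(b), for every $B$, every test-based sampler has risk at least $(1-o(1))R^*$, where*

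$$R^*=\frac{R_0R_1}{R_0+R_1}\ \ge\ \tfrac12\min(R_0,R_1).$$

*If $\gamma B/N\to t\in(0,\infty)$, then Algorithm 1 with $u=1/(1+t)$ has risk $(1+o(1))R^*$.*

*Proof.* Apply Cauchy–Schwarz to Theorem 2(b). For the second claim, minimize $u^2R_0+(1-u)^2R_1$ in Theorem 1. ∎

### 5.3 Other uses of the mini-batches

At high accuracy, dropping the one-bit restriction gains at most a power of $K$.

**Theorem 4.** *Let Assumption 1 hold, let $D/K^8\le\gamma\le2D/K^8$, and let $k$ be admissible. For large $N$, every subsampling sampler with an $S$-bit summary and $\mathbb E\,d_{TV}(q_{\mathcal X},\pi_{\mathcal X})\le D/K^7$ has $m\ge ND/K^8$.*

## 6 Examples

Consider labels $y=\pm1$ with

$$p(y\mid z;\alpha,w)=\frac{e^{y\alpha\phi_w(z)}}{2\cosh(\alpha\phi_w(z))}$$

and a uniform prior on $\alpha\in[-1,1]$. The reference data are i.i.d. from the model with $\alpha=0$, so $w$ is not identified. We take two choices of $\phi$.

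- **Change point.** The covariate $z$ and the prior on $w$ are uniform on $[0,1]$, and $\phi_w(z)=\operatorname{sign}(z-w)$.
- **One hidden unit.** The covariate $z$ is uniform on the unit sphere in dimension $d=\lceil C_0L\rceil$, for a large constant $C_0$. The prior is $w\sim\mathcal N(0,I_d)$, and $\phi_w(z)=\tanh\langle w,z\rangle$.

**Proposition 5.** *The following hold with probability $1-o(1)$ over the reference data.*

*(i) Take the change-point posterior, restricted to its bulk and rounded as in Appendix F. Let $S=\lfloor N^\nu\rfloor$ for fixed $\nu\in(0,\frac12)$, and $\gamma=L^{-80}$. Up to powers of $L$:*

- *bias $N^{-\nu/2}$ is attainable with no draws;*
- *any smaller bias costs a test-based sampler $N^{1-\nu}$ draws;*
- *$N^{1-\nu}$ draws suffice for bias $N^{-5}$.*

*(ii) For the hidden unit, put $\delta=e^{-C\sqrt L}$. There is a thinning rate $\gamma=o(1)$ at which every subsampling sampler with $S\le\delta N$ and expected total variation error at most $\delta$ has $m\ge\delta N$.*

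Part (ii) shows that uniform subsampling cannot meet the challenge of Bardenet et al. (2017) in general. This holds even for an analytic, bounded log-likelihood in logarithmic dimension.

## 7 Conclusions and Future Work

In the setting of Theorem 2(b), the bias knob has a narrow range. Halving the surrogate's bias already costs a quarter of what it costs to remove nearly all of it. The surrogate's quality, measured by $D$, sets the scale of both costs.

Our bounds count draws and allow free computation, so an efficient implementation of Algorithm 1 is a separate problem. They do not cover algorithms that choose which datapoints to read, and Corollary 3 concerns independent runs. For general subsampling samplers, errors between $D$ and $\sqrt D$ remain open.

## A Regular Datasets

Since $D\le N\rho^2$, we have $D\ge K^8/N$. Hence $K^7\le N$, and $1/N\le\gamma\le K^{-4}$ in all our theorems. The rounding of $\bar\pi$ is negligible at these scales, and we omit it. Put

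$$R=\sum_i\zeta_ir_i=-\sum_{i\in\mathcal X}r_i,\qquad s=C\big(K\sqrt{\gamma D}+K\rho\big).$$

Then $\pi_{\mathcal X}\propto\bar\pi e^{-R}$ and $\mathbb E\,\mathbb E_\pi R^2=\gamma(1-\gamma)D$.

By Bernstein's inequality and a union bound, with probability at least $1-e^{-200K}$ the following hold for all $\theta$:

$$|R|\le s/5,\qquad\Big|\sum_i\zeta_il_i\Big|=o(1),\qquad\sum_i\zeta_ir_i^2\le CD/K^3,\qquad|\mathcal X|=(1-o(1))N.\tag{2}$$

Call such a dataset *regular*. On regular datasets, uniformly in $\theta$,

$$\bar\pi/\pi=1+o(1),\qquad\pi_{\mathcal X}/\bar\pi=1-R+\mathbb E_{\bar\pi}R+O(s^2)\in[1-s,1+s].\tag{3}$$

Under Assumption 2 we have $\epsilon_0\le\gamma K^{-3/2}$ and $s\le CK\epsilon_0$. Therefore

$$s=o(\gamma),\qquad K^2s^2\le CK^{-3/2}\epsilon_0.\tag{4}$$

## B Proof of Theorem 1

Fix a regular dataset of size $n$. Put $x(I)=\sum_{i\in\mathcal X}h_i(I)$. These are the Haar coefficients of $-R(\theta(U))$, so $|x(I)|\le s$.

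**One digit.** For $u=1$ the digit is fair and costs nothing, so let $u<1$. The increments of $Y$ have mean $x(I)/n$, and their size is at most $2\rho=o(a)$. The vector $h(I)$ lies in the convex hull of the vectors $\pm r(\theta)$. Thus (2) gives $\sum_i\zeta_ih_i(I)^2\le CD/K^3=o(v(I))$, and the increments have second moment $w=(1+o(1))v(I)/N$.

Let $\tau$ be the number of draws. Before stopping, each draw increases $Y^2$ in conditional expectation by $w+2Yx(I)/n=(1+o(1))w$. Since $a\le|Y_\tau|\le a+2\rho$, optional stopping gives

$$\mathbb E\tau=(1+o(1))\,a^2/w=(1+o(1))(1-u)^2Nv(I).$$

By Wald's identity the digit, coded as $\pm1$, has mean

$$\mu(I)=\frac{x(I)\,\mathbb E\tau}{n(a+2\rho)}=(1+o(1))(1-u)\,x(I).$$

Both estimates are uniform in $I$.

**Bias.** Let $\psi_I$ be $+1$ on the right half of $I$, $-1$ on the left half and $0$ elsewhere. The density of $U$ is

$$\prod_I(1+\mu(I)\psi_I)=1+\sum_I\mu(I)\psi_I+O(b^2s^2),$$

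where $I$ ranges over the first $b$ levels.

By (3), the target density is $1+\sum_Ix(I)\psi_I+O(s^2)$, with the sum over all levels. The function $R(\theta(U))$ is constant on all but $|\Theta|$ intervals of length $2^{-b}$. The deeper levels therefore contribute at most $s^2|\Theta|2^{-b}=o(\epsilon_0^2)$ in squared norm.

By Parseval and (4), the $L^2$ distance between the two densities is at most

$$(u+o(1))(\mathbb E_\pi R^2)^{1/2}+o(\epsilon_0).$$

The target density is $1+o(1)$, and passing from $U$ to $\theta$ cannot increase the $\chi^2$ divergence. Averaging over regular datasets gives the claimed bias.

**Budget.** Interval $I$ is visited with probability $(1+o(1))|I|$. By Parseval,

$$\sum_I|I|\,v(I)\le\sum_i\operatorname{Var}_{\bar\pi}(r_i)+bD/K^2\le(1+o(1))D.$$

**Irregular datasets.** We always have $q_{\mathcal X}\le2^b\bar\pi$, so the divergence is at most $4^be^{2\max|R|}$. Also $\mathbb Ee^{4\max|R|}\le C|\Theta|$. By Cauchy–Schwarz, irregular datasets add at most $e^{-40K}$ to $\epsilon^2$. Their contribution to $m$ is negligible too, since a test never needs more than $N$ distinct draws.

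**The MH chain.** Start from $\bar\pi$ and propose $\theta'\sim\bar\pi$ independently. Put $\Delta_i=r_i(\theta')-r_i(\theta)$ and $p=4\sum_{i\le N}\Delta_i^2+2\rho$. Generate independent counts $n_i\sim\mathrm{Poisson}(p-\Delta_i/2)$ for $i\in\mathcal X$, by thinning a batch of expected size $3pn/2$. Accept with probability

$$\min\Big\{1,\prod_{i\in\mathcal X}\Big(\frac{p+\Delta_i/2}{p-\Delta_i/2}\Big)^{n_i}\Big\}.$$

Let $P$ and $P'$ be the laws of the counts for the move and for its reverse. The product equals the full-data MH ratio times $dP'/dP$, so detailed balance holds.

The Hellinger formula for Poisson laws gives $d_{TV}(P,P')^2\le\sum_i\Delta_i^2/(2p)\le1/8$. The acceptance probability is therefore at least half that of full-data MH. On regular datasets, (3) shows that the kernel dominates $\pi_{\mathcal X}/3$. It then contracts mean-zero functions in $L^2(\pi_{\mathcal X})$ by $2/3$, so $T=CL$ steps suffice.

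Every state has law at most $2\pi$, so each step costs $O(ND)$ draws. Irregular datasets are handled as above, using $q_{\mathcal X}\le(T+1)\bar\pi$. ∎

## C Stability of One-Bit Tests

Fix $\kappa\in(0,1/10]$ and $\beta\le\gamma$. Remove each point of $\mathcal X$ independently with probability $\beta$, and call what remains the *pool*. Let $H$ be the set of reference indices missing from the pool. Let $\sigma$ consist of the sampler's summary, $|\mathcal X|$ and $\bar\pi$. It has $S'=S+O((j+1)L)$ bits.

For a sub-probability $q$ on $\Theta$, define $y(q)$ by clipping $q/\bar\pi-1$ to $[-s,s]$ and subtracting the mean under $\pi$. Write $y_{\mathcal X}=y(q_{\mathcal X})$, $\langle f,g\rangle=\mathbb E\,\mathbb E_\pi[fg]$ and $\|f\|^2=\langle f,f\rangle$.

If $[\,\cdot\,]$ denotes clipping to $[1-s,1+s]$, then for $t>0$ and $t'\ge0$,

$$([t]-[t'])^2\le\min\Big\{(1+s)\frac{(t-t')^2}{t},\ 2s|t-t'|\Big\}.\tag{5}$$

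For the first bound when $t>1+s$, use that $(t-t')^2/t$ increases in $t$ for $t>t'$. Combining (3) and (5),

$$\|y_{\mathcal X}+R\|\le(1+o(1))\min\Big\{\epsilon,\ 2\sqrt{s\,\mathbb E\,d_{TV}(q_{\mathcal X},\pi_{\mathcal X})}\Big\}+Cs^2.\tag{6}$$

Since $|y|\le2s$, irregular datasets and pools smaller than $(1-2\kappa)N$ contribute at most $Cs^2$ to the norms below. We exclude them without further comment.

The next lemma is a sequential version of the stability of subsampling queries due to Blanc (2023). It is also related to the inequality of Wolfowitz (1947) and to the Fisher information bounds of Barnes et al. (2020).

**Lemma 6.** *A procedure reads the first $\tau\le\kappa N$ points in a random ordering of $n\ge(1-2\kappa)N$ points, where $\tau$ is a stopping time. Let an outcome $A$ have probability $p$, and probability $p_i$ when point $i$ is removed. For $g\in\mathbb R^n$, let $Z_t$ be the average of $g$ over the unread points minus its overall average. Then $p$ is the average of the $p_i$, and*

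$$\frac1n\sum_ig_i(p_i-p)=\mathbb E[1_AZ_\tau].\tag{7}$$

*Moreover,*

$$\frac1n\sum_i(p_i-p)^2\le(1+C\kappa)\frac{p(1-p)\,\mathbb E\tau}{N^2}.\tag{8}$$

*Proof.* Removing $i$ is the same as conditioning on $i$ being last in the ordering. The process $Z_t$ is the centred conditional expectation of $g$ at the last point, so it is a martingale and (7) holds. Its increments have conditional variance at most $|g|^2/(n-\kappa N)^3$. Hence $\mathbb EZ_\tau^2\le(1+C\kappa)|g|^2\mathbb E\tau/n^3$. Take $g_i=p_i-p$, replace $1_A$ by $1_A-p$ in (7), and apply Cauchy–Schwarz. ∎

**Lemma 7.** *For a test-based sampler there is a function $y_H$, determined by $(H,\sigma)$, with*

$$\|y_{\mathcal X}-y_H\|\le(1+C\kappa)\sqrt{\beta m/N}+C\kappa^{-1}\sqrt{sm/N}+Cs^2.$$

*Proof.* Fix $\mathcal X$, with conditional budget $m_{\mathcal X}$. Cap each test at $\kappa N$ draws, answering 0 if it asks for more. Some cap is hit with probability at most $m_{\mathcal X}/(\kappa N)$.

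Let $q'$ and $Q$ be the output laws of the capped sampler on $\mathcal X$ and on the pool, both run with the summary and size of $\mathcal X$. Runs that never halt count as missing mass. Set $y_H=y(Q)$. Condition on the number $J$ of removed points, and remove them one at a time.

*One test.* Suppose a capped test returns 1 with probability $p$ on $\mathcal X$ and uses $\bar\tau$ draws on average. Along the removals, its probability $p^{(t)}$ and its expected number of draws are both martingales. If $p\in\{0,1\}$ the probability never changes, so assume $0<p<1$.

Let $p^*$ be the value of $p^{(t)}$ at the first time that $|p^{(t)}-p|>\kappa\min(p,1-p)$, or at time $J$ if this never happens. By (8),

$$\mathbb E\frac{(p^*-p)^2}{p(1-p)}\le(1+C\kappa)\frac{J\bar\tau}{N^2},\qquad\mathbb E|p^{(J)}-p^*|\le\frac{CJ\bar\tau}{\kappa^2N^2}.\tag{9}$$

For the second bound, take $p\le1/2$ by symmetry. After an early stop, the conditional mean of $|p^{(J)}-p^*|$ is at most $2p^*\le4(p^*-p)^2/(\kappa^2p)$.

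*The whole run.* Define a hybrid run that answers each test with its probability $p^*$. Let $\Lambda$ be the likelihood ratio of its answers relative to the capped run on $\mathcal X$. The hybrid switches permanently to the probabilities $p$ as soon as either

1. $\Lambda>1+\kappa$, or
2. the sum of the $\bar\tau$, including that of the next test, exceeds $\kappa^2N$.

Let $Q^\circ$ be its output law.

Consider the capped run on $\mathcal X$, coupled with the uncapped one. The expected sum of the $\bar\tau$ before the second condition occurs is at most

$$m_{\mathcal X}+\kappa^2N\cdot\frac{m_{\mathcal X}}{\kappa N}=(1+\kappa)m_{\mathcal X}.$$

That condition occurs with probability at most $2m_{\mathcal X}/(\kappa^2N)$, and it does not depend on the pool. Sum the conditional variances of the martingale $\Lambda$ and average over the pool. By (9),

$$\mathbb E\chi^2(Q^\circ\|q')\le\mathbb E(\Lambda-1)^2\le(1+C\kappa)Jm_{\mathcal X}/N^2.$$

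Now couple the hybrid with the run on the pool. Before a switch we have $\Lambda\le2$, so by (9) the runs separate there with probability at most $CJm_{\mathcal X}/(\kappa^2N^2)$. A switch of the first kind has probability at most $\mathbb E[\Lambda;\Lambda>1+\kappa]\le2\kappa^{-2}\mathbb E(\Lambda-1)^2$. A switch of the second kind has probability at most $4m_{\mathcal X}/(\kappa^2N)$. Thus

$$\mathbb E\|Q-Q^\circ\|_1+\|q_{\mathcal X}-q'\|_1\le Cm_{\mathcal X}/(\kappa^2N).$$

Apply the first bound of (5) to $(q',Q^\circ)$ and the second bound to the other two pairs. Finish with the triangle inequality and $\mathbb E[J\mid\mathcal X]\le\beta N$. ∎

## D Proof of Theorem 2

Given $H$, the $\zeta_i$ with $i\in H$ are independent Bernoulli variables with mean $1-\eta$, where

$$\eta=\frac{(1-\gamma)\beta}{\gamma+(1-\gamma)\beta}.$$

Put $e=\zeta-(1-\eta)1_H$ and $\bar e=\mathbb E[e\mid H,\sigma]$. Direct calculation gives

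$$\mathbb E[ee^\top]=\gamma\eta I,\qquad\mathbb E[e\mid\zeta]=\frac{\eta}{1-\gamma}(\zeta-\gamma\mathbf 1).\tag{10}$$

The second identity plays the role of the regression condition in Stein's method (Stein, 1986).

**Lemma 8.** *Let $k$ be admissible. Suppose $0\preceq M\preceq W$, $\operatorname{tr}M\ge D_k$ and $\|M\|_{op}\le2\operatorname{tr}M/k$. Then*

$$\mathbb E[\bar e^\top M\bar e]\le4\gamma\operatorname{tr}M\sqrt{S'/k}.$$

*Proof.* Let $\Gamma=\mathbb E[\bar e\bar e^\top\mid H]$. Then $0\preceq\Gamma\preceq I$. For each fixed $H$, Pinsker's inequality and independence give $\operatorname{tr}\Gamma\le\sum_iI(\zeta_i;\sigma)\le S'$.

Let $M_H$ be the submatrix of $M$ on $H$. It follows that $\operatorname{tr}(M\Gamma)\le\sqrt{S'}\,\|M_H\|_F$. Each index lies in $H$ independently with probability at most $2\gamma$, and $M_{ii}\le KD/N\le K^2\operatorname{tr}M/N$. Therefore

$$\mathbb E\|M_H\|_F^2\le4\gamma^2\|M\|_F^2+2\gamma\sum_iM_{ii}^2\le10\gamma^2(\operatorname{tr}M)^2/k.\qquad∎$$

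**Part (a).** Take $\beta=\gamma$, so that $\eta\ge1/3$. Obtain $M$ from $W$ by replacing each $\lambda_i$ with $\min(\lambda_i,\lambda_k)$. Then $\operatorname{tr}M=k\lambda_k+D_k$, and Lemma 8 applies. For any $y_H$ determined by $(H,\sigma)$,

$$\|y_H+R\|^2\ge\mathbb E[(e-\bar e)^\top W(e-\bar e)]\ge\gamma\eta\operatorname{tr}M-\mathbb E[\bar e^\top M\bar e]\ge\gamma D_k/4.\tag{11}$$

Combine this with (6), with Lemma 7 for $\kappa=1/10$, and with $s=o(\gamma)$. We get

$$\tfrac12\sqrt{\gamma D_k}\le2\epsilon+C\sqrt{\gamma m/N}+Cs^2.$$

By (4) and $D_k\ge D/K$, the last term is $o(\sqrt{\gamma D_k})$. This proves (a).

**Part (b).** We may assume $\epsilon\le\epsilon_0$ and $m\le ND$. Take $\beta=\kappa\gamma$, so that $\eta\to\kappa/(1+\kappa)$. We first find a spectral projection $A$ of $W$ such that $M=AW$ satisfies

$$\operatorname{tr}M=(1-o(1))D,\qquad\mathbb E[\bar e^\top M\bar e]=o(\gamma D).\tag{12}$$

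Under the second hypothesis of (b), project away the top $k$ eigenvectors. Then $\|M\|_{op}\le D/k$, and Lemma 8 gives (12).

Under the first hypothesis, $\sigma$ is just $|\mathcal X|$, and we take $A=I$. By symmetry $\bar e$ is constant on $H$, with conditional second moment at most $1/|H|$. Since $W\mathbf 1=0$, we have $\mathbb E[1_H^\top W1_H\mid|H|]\le|H|D/N$. So $\mathbb E[\bar e^\top W\bar e]\le D/N=o(\gamma D)$.

For $x\in\mathbb R^N$, write $F_x(\theta)=x^\top Ar(\theta)$. The function $y_{\mathcal X}$ is determined by $\zeta$, and $y_H$ is determined by $(H,\sigma)$. Hence (10) gives

$$\frac{\eta}{1-\gamma}\langle y_{\mathcal X},F_{\zeta-\gamma\mathbf 1}\rangle=\langle y_{\mathcal X},F_e\rangle=\langle y_{\mathcal X}-y_H,F_e\rangle+\langle y_H,F_{\bar e}\rangle.\tag{13}$$

We estimate the left side and the two terms on the right.

- We have $\langle R,F_{\zeta-\gamma\mathbf 1}\rangle=\|F_{\zeta-\gamma\mathbf 1}\|^2=(1-o(1))\epsilon_0^2$. By (6), the left side has absolute value at least $\eta\epsilon_0^2(1-\epsilon/\epsilon_0-o(1))$.
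- We have $\|F_e\|\le\sqrt\eta\,\epsilon_0$. Lemma 7 and (4) give $\|y_{\mathcal X}-y_H\|\le(1+C\kappa)\sqrt{\kappa\gamma m/N}+o(\epsilon_0)$.
- By the triangle inequality, $\|y_H\|\le C\epsilon_0$. By (12), $\|F_{\bar e}\|=o(\epsilon_0)$.

Dividing (13) by $\eta\epsilon_0^2$ yields

$$1-\frac{\epsilon}{\epsilon_0}\le(1+C\kappa)\sqrt{\frac m{ND}}+o(1).$$

Let $N\to\infty$ and then $\kappa\to0$. ∎

## E Proof of Theorem 4

Suppose $m\le\gamma N$, and take $\beta=\gamma$ and $\kappa=1/10$. Knowing $|\mathcal X|$, the sampler can simulate all its mini-batches from a prefix of one random ordering of $\mathcal X$. Abort it if it asks for more than $N/10$ points, which has probability at most $10\gamma$. There are now at most $e^K+1$ outcomes.

**One removal.** Consider any dataset of size $n\ge4N/5$. Fix an outcome $A$ of probability $p>0$, and write $p_i=p(1+z_i)$ and $\tau_A=\mathbb E[\tau\mid A]$.

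For $g\in[-1,1]^n$, the increments of $nZ_t/4$ have size at most 1 and conditional variance at most $|g|^2/(8n)$. So $\exp(nZ_t/4-t|g|^2/(8n))$ is a supermartingale. Jensen's inequality conditional on $A$, together with (7), gives

$$\frac14\sum_ig_iz_i-\frac{|g|^2\tau_A}{8n}\le\log\frac1p.$$

Let $g_i$ be $z_i/(\gamma+\tau_A/n)$ clipped to $[-1,1]$. The subtracted term is then at most half of the first. With $\Psi(z)=\min(z^2/\gamma,|z|)$ we obtain

$$\sum_i\Psi(z_i)\le8\Big(1+\frac{\tau_A}{\gamma n}\Big)\log\frac1p.$$

Multiply by $p$ and sum over outcomes. Those with $p<e^{-3K}$ contribute $O(K)$ in total, so

$$\sum_Ap\sum_i\Psi(z_i)\le CK\Big(1+\frac{\mathbb E\tau}{\gamma N}\Big).\tag{14}$$

**Many removals.** For each outcome, its probability along the $J$ removals is a martingale $p^{(t+1)}=p^{(t)}(1+z^{(t)})$. Put $B_A=\mathbb E\sum_{t<J}p^{(t)}\Psi(z^{(t)})$. The expected number of draws is also a martingale, so (14) gives $\sum_AB_A\le CK\gamma$.

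Stop $p^{(t)}$ when it first exceeds $2p^{(0)}$, or at time $J$, and call its value $p^*$. Then $(p^{(0)}-p^{(J)})_+\le|p^*-p^{(0)}|$. Split each increment according to whether $|z^{(t)}|>\gamma$, and centre both parts. Bound the large parts in $L^1$ and the small parts in $L^2$. This gives

$$\mathbb E|p^*-p^{(0)}|\le2B_A+\sqrt{2\gamma\,\mathbb Ep^{(0)}\,B_A}.$$

Sum over $A$ using Cauchy–Schwarz. The output law $Q$ on the pool then satisfies $\mathbb E\|q_{\mathcal X}-Q\|_1\le CK\gamma$.

**Conclusion.** Here $s\le CD/K^3$. With $y_H=y(Q)$, (5) gives

$$\|y_{\mathcal X}-y_H\|\le C\sqrt{sK\gamma}+Cs^2\le CD/K^5.$$

By (6) and the accuracy hypothesis, $\|y_{\mathcal X}+R\|\le CD/K^5$. The proof of (11) did not use Assumption 2, and it gives $\|y_H+R\|\ge D/(2K^{9/2})$. For large $N$ this is a contradiction. ∎

## F Proof of Proposition 5

Take $l_i=y_i\alpha\phi_w(z_i)-\log\cosh(\alpha\phi_w(z_i))$, and let $\ell$ be their sum over the dataset. Then $\mathbb Ee^{\ell(\theta)}=1$ for each $\theta$.

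**The bulk.** Let $\mathcal W=[0,1]$ in (i) and $\mathcal W=\{\sqrt d/2\le|w|\le2\sqrt d\}$ in (ii). Its prior mass is at least $1-N^{-30}$. For any fixed set of at least $N/2$ indices, with probability $1-O(N^{-10})$,

$$\sup_{\mathcal W}\Big|\sum_iy_i\phi_w(z_i)\Big|\le L\sqrt N,\qquad\inf_{\mathcal W}\sum_i\phi_w(z_i)^2\ge cN.$$

Indeed $\mathbb E\phi_w(z)^2\ge c$ on $\mathcal W$, and the expected suprema of the two centred sums are $O(\sqrt{NL})$. This follows from Doob's inequality in (i), and from symmetrization and contraction (Ledoux and Talagrand, 1991) in (ii). The bounded differences inequality gives the probability.

Consequently, on $\mathcal W$,

$$-|\alpha|L\sqrt N-\alpha^2N/2\le\ell\le|\alpha|L\sqrt N-c\alpha^2N,$$

and the marginal likelihood ratio is at least $c/(L\sqrt N)$. Let $\alpha_0=L^2/\sqrt N$, and define the bulk as $\{|\alpha|\le\alpha_0\}\times\mathcal W$. Use the displayed upper bound on $\mathcal W$ and Markov's inequality off it. The bulk then has posterior mass at least $1-N^{-10}$, with probability $1-O(N^{-10})$.

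Partition the bulk into $e^{O(L^2)}$ cells on which each $l_i$ varies by at most $N^{-30}$, and let $\Theta$ consist of one representative per cell. In (i), let the cells refine the bins used below. Rounding changes posteriors and covariances negligibly. On $\Theta$ we have $|l_i|\le2\alpha_0$ and $|\sum_il_i|\le L^4$.

**The spectrum.** For a positive semidefinite matrix, let $T_k$ denote the sum of its eigenvalues after the largest $k$. This functional is monotone and concave. Let $\Sigma$ be the covariance matrix of $(\phi_w(z_i))_i$ under the prior on $\mathcal W$.

By Markov's inequality, the prior integral of $e^\ell$ over the bulk is at most $L\alpha_0$ with probability $1-o(1)$. Also $\ell\ge-3$ on the slab $1\le\alpha L\sqrt N\le2$. So $\pi$ dominates $cL^{-4}$ times the normalized prior on this slab.

For fixed $\alpha$, the vector of $\log\cosh$ terms has norm at most $\sqrt N\alpha^2/2$, and the signs $y_i$ do not affect the spectrum. Hence, whenever $T_k(\Sigma)\ge1$,

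$$T_k(\operatorname{Cov}_\pi l)\ge cL^{-6}\,T_k(\Sigma)/N.\tag{15}$$

Up to constants, $l-r$ has rank at most $j+1$. Therefore $D_k\ge T_{k+j+1}(\operatorname{Cov}_\pi l)$.

**Part (i).** For $k\le N^{3/4}$, cut $[0,1]$ into $2k$ equal intervals. The matrix $\Sigma$ dominates the expected covariance conditional on the interval containing $w$, which is block diagonal. With high probability each interval, and its middle third, holds of order $N/k$ points. Testing on the all-ones vector shows that each block has an eigenvalue of at least $cN/k^2$. Thus $T_k(\Sigma)\ge cN/k$.

Now take $j\asymp S/L$ equal bins and $k=\lceil CS\rceil$. Use the control variates $\alpha\phi_w(z)$, with $z$ ranging over the left ends of the bins. By (15), $D\ge D_k\ge c/(jL^7)$.

Before centring, residual $i$ is at most $2\alpha_0$ in size and vanishes unless $w$ lies in the bin of $z_i$. So $\sum_ir_i^2\le CL^4/j$.

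With probability $1-o(1)$, the reference data satisfy $\sup_w|\sum_iy_i\phi_w(z_i)|\le\sqrt{N\log L}$. Since $\log\cosh\alpha\ge\alpha^2/3$, this gives $e^\ell\le L$. Each bin then has posterior mass at most $CL^4/j$, and $W_{ii}\le CL^8/(jN)$.

Assumptions 1 and 2 therefore hold with $K=L^{20}$; the bound $|r_i|\le D/K^4$ uses $\nu<1/2$. The integer $k$ is admissible, and both $D$ and $D_k$ equal $N^{-\nu}$ up to powers of $L$. Apply Theorems 1 and 2(a).

**Part (ii).** Let $c_t$ be the normalized Hermite coefficients of $\tanh$. Up to a negligible error from conditioning on $\mathcal W$,

$$\Sigma_{ii'}=\sum_{t\ge1}c_t^2\langle z_i,z_{i'}\rangle^t,$$

and each term is a positive semidefinite matrix. With high probability $|\langle z_i,z_{i'}\rangle|\le1/2$ for all $i\ne i'$. For the least odd $t\ge\log_2(2N)$, Gershgorin's theorem gives $\Sigma\succeq(c_t^2/2)I$, up to the same error.

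The identity $\tanh x=\int_0^\infty\sin(\omega x)/\sinh(\pi\omega/2)\,d\omega$ gives, for odd $t$,

$$|c_t|=\int_0^\infty\frac{\omega^te^{-\omega^2/2}}{\sqrt{t!}\,\sinh(\pi\omega/2)}\,d\omega\ \ge\ e^{-C\sqrt t}.$$

For the inequality, restrict the integral to $[\sqrt t,\sqrt t+1]$.

Take $j=0$. By (15), $e^{-C\sqrt L}\le D_k\le D\le CL^4$ for all $k\le N/2$. Assumption 1 holds with $K=e^{2C\sqrt L}$, and $k=\lfloor ND/K^{10}\rfloor$ is admissible for $S\le ck$. Apply Theorem 4 with $\gamma$ a power of two.

There are only $O(L)$ such rates. The bound on the mass of the bulk therefore holds for the thinned data at the chosen rate. This transfers the total variation statement to the unrestricted posterior. ∎
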